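# A restarted inertial Riemannian gradient method with nearly convex-case rates for nonsmooth manifold optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Shao, Xi and Liu gave an $O(\epsilon^{-2})$ iteration bound for an inertial Riemannian ADMM with a nonlinear constraint, under a hypothesis that forces the convex term to be differentiable. We show that a different use of inertia lowers the exponent on every smooth compact submanifold. Suppose that the smooth data are of class $C^\infty$ and the convex term is semialgebraic or, more generally, definable. Then, for every $\nu>0$: (i) under the same hypothesis, our method finds an $\epsilon$-stationary solution in $O(\epsilon^{-1/2-\nu})$ expected iterations; (ii) without that hypothesis, it needs $O(\epsilon^{-1-\nu})$ expected iterations; and (iii) if all data are definable, the factor $\epsilon^{-\nu}$ becomes $\log^2(1/\epsilon)$. An iteration uses logarithmically many gradients, proximal maps and retractions. No constraint qualification is needed, and (i) and (ii) require no Kurdyka–Łojasiewicz inequality. The constants depend on the dimension.

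*Key words:* Riemannian manifold; Nonsmooth optimization; Inertial strategy; Iteration complexity; Lipschitz selection; $\epsilon$-stationary solution.

## 1 Introduction

Sparse principal component analysis (SPCA), robust subspace recovery and dictionary learning all combine a manifold constraint with a nonsmooth term. After splitting, they take the form

$$\min\ \mathcal A(x)+\mathcal B(y)\quad\text{s.t.}\quad \mathcal C(x)+y=0,\ x\in\mathbb M, \tag{1}$$

where $\mathcal A$ and $\mathcal C$ are smooth, $\mathcal B$ is convex, and $\mathbb M\subset\mathbb R^n$ is a compact submanifold of dimension $d$.

Splitting methods treat $\mathbb M$ by retractions and $\mathcal B$ by its proximal map. For linear $\mathcal C$, the Riemannian ADMM of Li et al. [2] needs $O(\epsilon^{-4})$ iterations. Smoothing [3] and adaptive ADMM [4] attain $O(\epsilon^{-3})$, and [5,6] attain this order for nonlinear $\mathcal C$. For the related Euclidean nonconvex–concave problem, the bound $\tilde O(\epsilon^{-5/2})$ is known [7].

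The order $O(\epsilon^{-2})$ has been reached under additional conditions. Wang et al. [1, Theorem 7] give it for their inertial Riemannian gradient ADMM (iRG-ADMM) when $\mathcal B$ has an implicit Lipschitz subgradient. This property excludes the $l_1$-norm (Lemma 1). For linear $\mathcal C$, Si et al. [8] obtain the same order under normal compatibility, and Lin et al. [9] obtain it under subtransversality.

Faster rates need more regularity. For smooth objectives with Lipschitz Hessian, Riemannian momentum gives $\tilde O(\epsilon^{-7/4})$ [10]. The closest results to ours use the Kurdyka–Łojasiewicz (KL) inequality. It gives $O(\epsilon^{-1})$ for the gradient method on smooth definable functions [11] and for momentum on smooth semialgebraic functions [12], so inertia brings no gain in the exponent there. Under subtransversality and a KL exponent $\theta\in(1/2,1)$, ADMM needs $O(\epsilon^{-(2-1/\theta)})$ iterations, and it converges linearly if $\theta\le1/2$ [9]. The constants in these last rates depend on the trajectory.

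We propose a restarted inertial Riemannian gradient method (RiRG) for (1). For definable $\mathcal B$, Theorem 10 gives the following orders for the expected number of iterations.

| Smooth data | $\mathcal B$ as in [1] | $\mathcal B$ nonsmooth |
|---|---|---|
| $\mathcal A,\mathcal C\in C^p$, $p\ge3$ | $\epsilon^{-1/2-3d/p}\log^2(1/\epsilon)$ | $\epsilon^{-1-3d/p}\log^2(1/\epsilon)$ |
| $\mathcal A,\mathcal C\in C^\infty$, any $\nu>0$ | $\epsilon^{-1/2-\nu}$ | $\epsilon^{-1-\nu}$ |
| $\mathbb M,\mathcal A,\mathcal C$ definable | $\epsilon^{-1/2}\log^2(1/\epsilon)$ | $\epsilon^{-1}\log^2(1/\epsilon)$ |

Our contributions are as follows.

- We lower the exponent $2$ of [1] to nearly $1/2$, and we obtain nearly $1$ for the nonsmooth problems that [1] does not cover. These are the exponents that acceleration [13], combined with smoothing in the second case, gives for convex problems.
- In the first two rows, $\mathbb M$, $\mathcal A$ and $\mathcal C$ need not be definable, so the KL inequality may fail. The bounds are uniform over all starting points and all $\mathcal A,\mathcal C$ with given derivative bounds.
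- We prove that the objective values at which an inertial method can stall form a small set (Lemma 8). This estimate is the source of the acceleration.

With only Lipschitz gradients and no definability, RiRG retains the order $O(\epsilon^{-2})$ for $\mathcal B$ as in [1]. The constants in the faster bounds depend on the dimension and are not explicit. Hence these bounds do not conflict with dimension-free lower bounds such as [14].

Section 2 collects the tools. Section 3 presents and analyzes RiRG, Section 4 applies the result, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Norms are Euclidean norms or the induced operator norms, and $\nabla\mathcal C$ is the Jacobian of $\mathcal C$. The Lebesgue measure of $\Omega\subset\mathbb R$ is $|\Omega|$. The augmented Lagrangian of (1) is

$$\mathcal L_\rho(x,y,\lambda)=\mathcal A(x)+\mathcal B(y)+\langle\lambda,\mathcal C(x)+y\rangle+\tfrac\rho2\|\mathcal C(x)+y\|^2 .$$

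### 2.2 Moreau envelope

Let $\mathcal B$ be proper, lower semicontinuous and convex. Put $\mathcal B_\rho(z)=\min_y\{\mathcal B(y)+\frac\rho2\|y-z\|^2\}$, and let $\mathrm{Prox}_\rho(z)$ be the minimizer. The following facts are standard [15]. The map $\mathrm{Prox}_\rho$ is nonexpansive, $\nabla\mathcal B_\rho$ is $\rho$-Lipschitz, and

$$\nabla\mathcal B_\rho(z)=\rho(z-\mathrm{Prox}_\rho(z))\in\partial\mathcal B(\mathrm{Prox}_\rho(z)),\qquad \|\nabla\mathcal B_\rho(z)\|\le \mathrm{dist}(0,\partial\mathcal B(z)). \tag{2}$$

**Definition 1** [1,16] $\mathcal B$ has the *implicit Lipschitz subgradient property* if, for each $\rho>0$, there is $L_{\mathcal B}$ such that $\|\nabla\mathcal B_\rho(z)-\nabla\mathcal B_\rho(z')\|\le L_{\mathcal B}\|\mathrm{Prox}_\rho(z)-\mathrm{Prox}_\rho(z')\|$ for all $z,z'$. We set $L_{\mathcal B}=\infty$ if the property fails.

**Lemma 1** *If this property holds, then $L_{\mathcal B}$ can be chosen independent of $\rho$, the function $\mathcal B$ is finite and differentiable, and $\nabla\mathcal B$ and all $\nabla\mathcal B_\rho$ are $L_{\mathcal B}$-Lipschitz.*

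**PROOF.** If $\xi\in\partial\mathcal B(y)$, then $\mathrm{Prox}_1(y+\xi)=y$ and $\nabla\mathcal B_1(y+\xi)=\xi$. Hence $\|\xi-\xi'\|\le L_{\mathcal B}\|y-y'\|$ on the graph of $\partial\mathcal B$, with the constant for $\rho=1$. By (2), only finiteness remains to be shown.

Fix $z$ and $\xi_0\in\partial\mathcal B(y_0)$. Since $y_0=\mathrm{Prox}_\rho(y_0+\xi_0/\rho)$, the points $y_\rho=\mathrm{Prox}_\rho(z)$ stay bounded as $\rho\to\infty$. So do the subgradients $\xi_\rho=\rho(z-y_\rho)$, and therefore $y_\rho\to z$. The inequality $\mathcal B(y_\rho)\le\mathcal B(y_0)+\langle\xi_\rho,y_\rho-y_0\rangle$ and lower semicontinuity give $\mathcal B(z)<\infty$. ■

### 2.3 Riemannian submanifolds

Throughout, $\mathbb M$ is a compact $C^\infty$ embedded submanifold without boundary. We write $P_x$ for the orthogonal projector onto $\mathcal T_x\mathbb M$, and $\mathbf{grad}f(x)=P_x\nabla f(x)$.

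A retraction is a smooth map $\mathbf{Re}:\mathcal T\mathbb M\to\mathbb M$ with $\mathbf{Re}_x(0)=x$ and $D\mathbf{Re}_x(0)=\mathrm{id}$. Replace $\mathbf{Re}_x(\xi)$ by $\mathbf{Re}_x(\xi/\sqrt{1+\|\xi\|^2})$ if necessary. Compactness then gives $\kappa\ge1$ such that

$$\|D\mathbf{Re}_x(\xi)\|\le\kappa,\qquad \|D^2\mathbf{Re}_x(\xi)\|\le\kappa,\qquad \|P_x-P_z\|\le\kappa\|x-z\| \tag{3}$$

for all $x,z\in\mathbb M$ and $\xi\in\mathcal T_x\mathbb M$.

**Definition 2** As in [1], a triple $(x,y,\lambda)$ with $x\in\mathbb M$ is an *$\epsilon$-stationary solution* if

$$\|P_x(\nabla\mathcal A(x)+\nabla\mathcal C(x)^\top\lambda)\|^2+\mathrm{dist}(-\lambda,\partial\mathcal B(y))^2+\|\mathcal C(x)+y\|^2\le\epsilon^2 .$$

### 2.4 Definable families and Lipschitz selections

"Definable" refers to a fixed o-minimal structure on the real field. The semialgebraic sets form such a structure, so the $l_1$, group and nuclear norms and the Huber function are definable. A *definable family* consists of the fibers of one definable set or map. We use the following facts [17, Chapters 1, 3, 6, 7].

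- **(F1)** Sets described by first-order formulas in definable data are definable. A definable surjection has a definable right inverse, which can be chosen definably in parameters.
- **(F2)** For a definable family of maps on subsets of $\mathbb R$, each domain splits into a uniformly bounded number of points and open intervals. On each interval, every component of the map is $C^1$ and monotone.
- **(F3)** For a definable family of maps on bounded subsets of $\mathbb R^2$, each domain splits into a null set and a uniformly bounded number of cells $\{(\alpha,\beta):a<\alpha<b,\ \beta_-(\alpha)<\beta<\beta_+(\alpha)\}$. The functions $\beta_\pm$ are $C^1$, the map is $C^1$ on each cell, and the cells form definable families.

We also need the finiteness principle of Fefferman and Shvartsman. Put $N=2^n$.

**Lemma 2** [18] *There is $\gamma=\gamma(n)\ge1$ with the following property. Let $(I,\varrho)$ be a metric space, let $\Phi_i\subset\mathbb R^n$, $i\in I$, be nonempty compact convex sets, and let $\ell>0$. If every subset of $I$ with at most $N$ points admits an $\ell$-Lipschitz selection $i\mapsto\xi_i\in\Phi_i$, then $I$ admits a $\gamma\ell$-Lipschitz selection.*

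## 3 The restarted inertial Riemannian gradient method

Let $U$ be a closed ball containing all points within distance $1$ of $\mathbb M$.

**Assumption 1** (i) $\mathcal B:\mathbb R^m\to\mathbb R$ is convex. (ii) $\mathcal A:\mathbb R^n\to\mathbb R$ and $\mathcal C:\mathbb R^n\to\mathbb R^m$ are $C^1$. On $U$, they and their first derivatives are bounded by $G$, and $\nabla\mathcal A,\nabla\mathcal C$ are $G$-Lipschitz.

**Assumption 2** $\mathcal B$ is definable, and one of the following holds.

- **(S)** For an integer $p\ge3$, the maps $\mathcal A,\mathcal C$ are $C^p$, with derivatives up to order $p$ bounded by $G$ on $U$. In this case put $\vartheta=3d/p$.
- **(D)** $\mathbb M$ is definable, and $(\mathcal A,\mathcal C)$ belongs to a fixed definable family. In this case put $\vartheta=0$.

Assumption 1 is in force from now on, and $\epsilon\in(0,1/2]$. The letter $c$ denotes positive constants that depend only on $\mathbb M,\mathbf{Re},U,\mathcal B,G$, and on $p$ or the family in (D). They do not depend on $\epsilon$, the starting point, or the particular $\mathcal A$ and $\mathcal C$.

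### 3.1 Description of RiRG

Let $G_{\mathcal B}\ge1$ bound the subgradients of $\mathcal B$ on $\{\|z\|\le G+1\}$. Set

$$\rho=\frac{4G_{\mathcal B}}\epsilon,\qquad r=\frac{\epsilon}{4\sqrt n},\qquad Q=[-r,r]^n,$$

$$L=\kappa^2\big(G+GG_{\mathcal B}+G^2\min\{\rho,L_{\mathcal B}\}\big)+\kappa(G+GG_{\mathcal B}+1),\qquad K=\big\lceil\sqrt{L/\epsilon}\,\big\rceil .$$

Thus $1\le L\le c/\epsilon$ always, and $L\le c$ if $L_{\mathcal B}<\infty$. For $u\in Q$ define

$$f_u(x)=\min_y\mathcal L_\rho(x,y,0)-\langle u,x\rangle=\mathcal A(x)+\mathcal B_\rho(-\mathcal C(x))-\langle u,x\rangle .$$

By (2) and Lemma 1, on $U$ the gradient $\nabla f_u$ is bounded by $G+GG_{\mathcal B}+1$ and has Lipschitz constant $G+GG_{\mathcal B}+G^2\min\{\rho,L_{\mathcal B}\}$. Hence $\Delta:=\sup_{u\in Q}(\max_{\mathbb M}f_u-\min_{\mathbb M}f_u)\le c$. Moreover, by (3),

$$\tau\mapsto f_u(\mathbf{Re}_x(\tau v))\ \text{ has an } L\|v\|^2\text{-Lipschitz derivative.} \tag{4}$$

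**Algorithm 1** RiRG

Given $z\in\mathbb M$, draw $u$ uniformly from $Q$, once. Repeat the following *epoch*.

Set $z^0=z$ and $v^0=0$. **For** $k=0,\dots,K-1$:

- **[Step 1] Inertial step.** If $\|v^k\|\le\epsilon$, set $\tau_k=0$. Otherwise put $F(\tau)=f_u(\mathbf{Re}_{z^k}(-\tau v^k))$ and $b=\|v^k\|^2/K$, and use Lemma 4 to find $\tau_k\ge0$ with
$$F(\tau_k)\le F(0)-b\tau_k,\qquad F'(\tau_k)\ge-2b. \tag{5}$$
Set $x^k=\mathbf{Re}_{z^k}(-\tau_kv^k)$. Let $w^k$ be the projection of $D\mathbf{Re}_{z^k}(-\tau_kv^k)[v^k]$ onto the ball $\{\|w\|\le\|v^k\|\}$.
- **[Step 2] $y$- and $\lambda$-steps.** Set $y^k=\mathrm{Prox}_\rho(-\mathcal C(x^k))$ and $\lambda^k=\rho(\mathcal C(x^k)+y^k)$.
- **[Step 3] Stopping test.** Set $g^k=P_{x^k}(\nabla\mathcal A(x^k)+\nabla\mathcal C(x^k)^\top\lambda^k-u)$. If $\|g^k\|\le\epsilon/2$, **return** $(x^k,y^k,\lambda^k)$.
- **[Step 4] Gradient step.** Set $z^{k+1}=\mathbf{Re}_{x^k}(-g^k/L)$, $q^k=w^k+g^k$ and $v^{k+1}=P_{z^{k+1}}q^k$.

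After these $K$ iterations the epoch is *complete*. Set $z=z^K$.

**Remark 3** (i) By (2), $g^k=\mathbf{grad}f_u(x^k)$. Unlike iRG-ADMM, RiRG does not accumulate multipliers, and its penalty depends on $\epsilon$. In this respect it is a smoothing method, as in [3].

(ii) Searching along a sum of past gradients goes back to Nemirovski and Yudin [19]. The conditions (5) are of Wolfe type [20], bisection for a momentum parameter appears in [21], and $w^k$ is the scaled transport of [22]. Generic linear perturbations are a standard way to remove degeneracy [23].

### 3.2 Convergence analysis

An *evaluation* means one call each to $\mathcal A,\nabla\mathcal A,\mathcal C$, a product with $\nabla\mathcal C^\top$, $\mathcal B$, $\mathrm{Prox}_\rho$, $\mathbf{Re}$ and $D\mathbf{Re}$. We first bound the cost of Step 1.

**Lemma 4** *A step satisfying (5) can be found with at most $c\log(1/\epsilon)$ evaluations.*

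**PROOF.** Accept any trial point that satisfies (5). Try $\tau=0,1/L,2/L,4/L,\dots$ until the first inequality fails. That inequality forces $\tau\le\Delta/b\le\Delta K/\epsilon^2$. After at most $c\log(1/\epsilon)$ trials, we therefore have an accepted point or a bracket $[\tau_-,\tau_+]$ of length at most $\max\{1,\Delta K/\epsilon^2\}$. Here $\tau_-$ satisfies only the first inequality and $\tau_+$ violates it. Bisect while preserving these properties.

For any such bracket, $F'(\tau_-)<-2b$, while the mean value theorem gives a point of the bracket where $F'>-b$. By (4), its length exceeds $b/(L\|v^k\|^2)=1/(LK)$. Since $L,K\le c/\epsilon$, bisection ends within $c\log(1/\epsilon)$ trials. ■

Put $\eta=\epsilon/(3L)$ and $\delta_0=K\epsilon^2/(8L)$. The next definition describes gradients that no small, slowly varying vector field can follow.

**Definition 3** A finite family of pairs $(x_i,g_i)\in\mathbb R^n\times\mathbb R^n$ is *$(s,\delta)$-balanced* if, for all choices of $\xi_i\in\mathbb R^n$,

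$$\min_i\langle g_i,\xi_i\rangle\le s\max_i\|\xi_i\|+\delta\max_{i,j}\frac{\|\xi_i-\xi_j\|}{\|x_i-x_j\|+\eta}. \tag{6}$$

This property is preserved when $s$ or $\delta$ increases and when pairs are added or repeated.

**Lemma 5** *Every iteration that does not return satisfies*

$$f_u(x^k)\le f_u(z^k)-\frac{\tau_k\|v^k\|^2}K,\qquad f_u(z^{k+1})\le f_u(x^k)-\frac{\|g^k\|^2}{2L}. \tag{7}$$

*If a complete epoch has $f_u(z^0)-f_u(z^K)\le\delta$, then $\delta\ge\delta_0$, and the family $(x^k,g^k)_{0\le k<K}$ is $\big(c_1(\sqrt{\epsilon\delta}+\delta),\,c_1\delta\big)$-balanced, where $c_1=60\kappa^2$.*

**PROOF.** The inequalities (7) follow from (5) and (4). Summing them gives

$$\sum_k\|g^k\|^2\le2L\delta,\qquad \sum_k\tau_k\|v^k\|^2\le K\delta . \tag{8}$$

Since $\|g^k\|>\epsilon/2$, we get $\delta\ge\delta_0$. In particular, $\eta\le\sqrt{\delta/L}$.

We next bound the momentum. If $\|v^k\|>\epsilon$, the second inequality of (5) says $\langle g^k,D\mathbf{Re}_{z^k}(-\tau_kv^k)[v^k]\rangle\le2b$. Scaling by a factor in $[0,1]$ preserves this bound, so $\langle g^k,w^k\rangle\le2\|v^k\|^2/K$. If $\|v^k\|\le\epsilon$, then $\langle g^k,w^k\rangle\le\epsilon\|g^k\|\le2\|g^k\|^2$. In both cases,

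$$\|v^{k+1}\|^2\le\|q^k\|^2\le(1+4/K)\|v^k\|^2+5\|g^k\|^2 .$$

With $v^0=0$ and (8), this gives $\|q^k\|^2\le10e^4L\delta$. By the Cauchy–Schwarz inequality,

$$\|v^{k+1}\|\le\|q^k\|\le24\sqrt{L\delta},\qquad \frac1L\sum_k\|g^k\|\|q^k\|\le24\sqrt{2K}\,\delta\le34K\delta. \tag{9}$$

For $k\ge1$, (3) yields

$$\begin{aligned}
\|w^k-v^k\|&\le\kappa\tau_k\|v^k\|^2,\\
\|v^k-q^{k-1}\|&=\|(P_{z^k}-P_{x^{k-1}})q^{k-1}\|\le\kappa^2\|g^{k-1}\|\|q^{k-1}\|/L,\\
\|x^k-x^{k-1}\|&\le\kappa\tau_k\|v^k\|+\kappa\|g^{k-1}\|/L .
\end{aligned} \tag{10}$$

The first line uses that the projection defining $w^k$ is nonexpansive and fixes $v^k$.

Now take arbitrary $\xi_0,\dots,\xi_{K-1}$, and let $S$ and $H$ be the first and second maxima in (6). Since $g^k=q^k-w^k$ and $w^0=0$, summation by parts gives

$$\sum_{k=0}^{K-1}\langle g^k,\xi_k\rangle=\langle q^{K-1},\xi_{K-1}\rangle+\sum_{k=1}^{K-1}\Big(\langle q^{k-1}-v^k,\xi_{k-1}\rangle+\langle v^k-w^k,\xi_k\rangle+\langle v^k,\xi_{k-1}-\xi_k\rangle\Big).$$

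By (8)–(10), the right side is at most

$$S\big(24\sqrt{L\delta}+34\kappa^2K\delta+\kappa K\delta\big)+H\big(\kappa K\delta+34\kappa K\delta+24K\eta\sqrt{L\delta}\big).$$

Divide by $K$, and use $\sqrt L/K\le\sqrt\epsilon$ and $\eta\sqrt{L\delta}\le\delta$. The minimum in (6) is at most the average, so the claim follows. ■

The length of an epoch grows as $\epsilon\to0$. The next lemma replaces it by a bounded number of nearby points.

**Lemma 6** *Let $s,\delta>0$. Every $(s,\delta)$-balanced family contains a $(3s,3\gamma\delta)$-balanced subfamily of at most $N$ pairs whose points $x_i$ have diameter at most $2N\gamma\delta/s$.*

**PROOF.** Give the index set the metric $\varrho(i,j)=\|x_i-x_j\|+\eta$ for $i\ne j$. Put

$$\Phi_i=\{\xi:\|\xi\|\le1/(3s),\ \langle g_i,\xi\rangle\ge1\},\qquad \ell=1/(3\gamma\delta).$$

A $\gamma\ell$-Lipschitz selection on the whole index set would turn (6) into $1\le2/3$. By Lemma 2, some set $J$ of at most $N$ indices has no $\ell$-Lipschitz selection. This also holds if some $\Phi_i$ is empty. Take $J$ minimal.

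Join $i,j\in J$ when $\|x_i-x_j\|\le2\gamma\delta/s$. For indices that are not joined, the Lipschitz condition is automatic, because $\ell\varrho(i,j)\ge2/(3s)$. If this graph were disconnected, selections on its components would combine to a selection on $J$. So it is connected, which gives the diameter bound.

Finally, suppose that $(\xi_i)_{i\in J}$ violates (6) with the parameters $(3s,3\gamma\delta)$. Then $\mu=\min_{i\in J}\langle g_i,\xi_i\rangle>0$, and $i\mapsto\xi_i/\mu$ is an $\ell$-Lipschitz selection on $J$. This is a contradiction. ■

**Definition 4** A *patch* is a pair $(\mathbb S,\psi)$, where $\mathbb S\subset U$ is a $C^1$ embedded submanifold and $\psi:\mathbb R^n\to\mathbb R$ is $C^1$. Write $\psi_u=\psi-\langle u,\cdot\rangle$, and take $\mathbf{grad}\psi_u$ on $\mathbb S$. The set $\Omega_u(s,\delta)$ of *stalled levels* consists of all $t\in\mathbb R$ for which there are $x_1,\dots,x_N\in\mathbb S$ such that

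$$|\psi_u(x_i)-t|\le\delta,\qquad \|x_i-x_j\|\le\delta/s,\qquad (x_i,\mathbf{grad}\psi_u(x_i))_{i\le N}\text{ is }(s,\delta)\text{-balanced}. \tag{11}$$

We approximate the problem by definable patches. The use of Taylor polynomials for this purpose follows Yomdin's proof of the quantitative Sard theorem [24].

**Lemma 7** *Under Assumption 2, there is a definable family of patches, independent of $\epsilon$ and of the particular $\mathcal A,\mathcal C$, with the following property. For each $\epsilon$, there are $h\in(0,1]$ and a list of at most $c\epsilon^{-\vartheta}$ patches from the family, each of diameter at most $ch$. For every $X\subset\mathbb M$ of diameter at most $h$, some listed patch admits a map $X\ni x\mapsto\hat x\in\mathbb S$ such that, for all $u\in Q$,*

$$\max\big\{\|x-\hat x\|,\ |f_u(x)-\psi_u(\hat x)|,\ \|\mathbf{grad}f_u(x)-\mathbf{grad}\psi_u(\hat x)\|\big\}\le\zeta:=\min\{\eta,\delta_0,h\}. \tag{12}$$

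**PROOF.** In case (D), take $h=1$, the single patch $(\mathbb M,f_0)$, and $\hat x=x$. The penalty $\rho$ is a parameter of the family.

In case (S), put $h=c_2\epsilon^{3/p}$, where $c_2\le1$ is a small constant chosen below. By compactness, there is $h_0>0$ such that, for each $a\in\mathbb M$, the points of $\mathbb M$ at distance less than $h_0$ from $a$ lie on a graph

$$\{a+\xi+\Theta_a(\xi):\xi\in\mathcal T_a\mathbb M,\ \|\xi\|<h_0\}\subset\mathbb M .$$

Here $\Theta_a$ takes values in the normal space, $\Theta_a(0)=0$, and its derivatives up to order $p$ are bounded by $c$.

Choose a maximal $h$-separated set of centers $a\in\mathbb M$. It has at most $ch^{-d}$ elements. For each center, let $\hat\Theta,\hat{\mathcal A},\hat{\mathcal C}$ be the Taylor polynomials of degree $p-1$ of $\Theta_a,\mathcal A,\mathcal C$ at $0,a,a$, respectively. Define

$$\mathbb S=\{a+\xi+\hat\Theta(\xi):\xi\in\mathcal T_a\mathbb M,\ \|\xi\|<3h\},\qquad \psi=\hat{\mathcal A}+\mathcal B_\rho\circ(-\hat{\mathcal C}).$$

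For small $c_2$, we have $3h<h_0$, $\mathbb S\subset U$ and $\mathrm{diam}\,\mathbb S\le ch$. All these patches lie in one definable family. Its parameters are a point, an orthogonal projector, $h$, $\rho$ and the polynomial coefficients.

The set $X$ lies within distance $2h$ of some center $a$. For $x=a+\xi+\Theta_a(\xi)\in X$, we have $\|\xi\|\le2h$, and we put $\hat x=a+\xi+\hat\Theta(\xi)$. Taylor's theorem gives

$$\|x-\hat x\|+|\mathcal A(x)-\hat{\mathcal A}(\hat x)|+\|\mathcal C(x)-\hat{\mathcal C}(\hat x)\|\le ch^p .$$

The corresponding first derivatives, and the tangent projectors of the two graphs, differ by at most $ch^{p-1}$. For small $c_2$, we have $\|\hat{\mathcal C}(\hat x)\|\le G+1$. On the ball of that radius, $\nabla\mathcal B_\rho$ is bounded by $G_{\mathcal B}$ and is $\rho$-Lipschitz. Since $p\ge3$, the left side of (12) is therefore at most

$$c(h^{p-1}+\rho h^p)\le c\,c_2^2\epsilon^2,$$

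with $c$ independent of $c_2$. On the other hand, $\eta\ge\epsilon^2/c$, $\delta_0\ge\epsilon^{3/2}/(8\sqrt L)\ge\epsilon^2/c$ and $h\ge c_2\epsilon$. A sufficiently small $c_2$ gives (12). ■

We now show that stalled levels are rare. Selecting one bad point on each level is an idea from the proof of the KL inequality [25]. We select a whole configuration, and then let $u$ vary as well. Put $\Lambda=1+\log(1/\eta)\le c\log(1/\epsilon)$.

**Lemma 8** *For the patches of a definable family, there is a constant $c$, depending only on that family and $U$, such that for all $s,\delta>0$,*

$$|\Omega_u(s,\delta)|\le c\,(\delta\Lambda+s\,\mathrm{diam}\,\mathbb S)\quad\text{for every }u\in Q, \tag{13}$$

$$\mathbb E_u|\Omega_u(s,\delta)|\le c\,(\delta\Lambda+s^2/r). \tag{14}$$

**PROOF.** Let $Z$ be the set of all $(u,t,x_1,\dots,x_N)\in Q\times\mathbb R\times\mathbb S^N$ that satisfy (11). By (F1), these sets form a definable family, with the patch and $s,\delta,\eta,r$ as parameters. Every map below is chosen definably in all parameters. Thus the numbers of pieces in (F2) and (F3) are bounded by $c$.

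*Step 1: curves in $Z$.* Consider a curve in $Z$ that belongs to a definable family, and denote its derivatives by dots. Put $\omega_i=\psi_u(x_i)-t$ and $g_i=\mathbf{grad}\psi_u(x_i)$. Since $\dot x_i$ is tangent to $\mathbb S$, for any indices $i,l$ we have

$$\langle g_i,\dot x_i\rangle=\big(\dot t+\langle x_l,\dot u\rangle\big)+\langle x_i-x_l,\dot u\rangle+\dot\omega_i .$$

Apply (6) first with $\xi_i=\dot x_i$ and then with $\xi_i=-\dot x_i$. This gives

$$|\dot t+\langle x_l,\dot u\rangle|\le s\sum_i\|\dot x_i\|+\frac\delta s\|\dot u\|+R,\qquad R:=\sum_i|\dot\omega_i|+\delta\sum_{i,j}\frac{\|\dot x_i-\dot x_j\|}{\|x_i-x_j\|+\eta}. \tag{15}$$

Each $\omega_i$ takes values in $[-\delta,\delta]$ and has at most $c$ monotone pieces, so $\int|\dot\omega_i|\le c\delta$. If $\chi$ is a coordinate of $x_i-x_j$, then on each monotone piece

$$\int\frac{|\dot\chi|}{\|x_i-x_j\|+\eta}\le\int\frac{|\dot\chi|}{|\chi|+\eta}\le2\log\Big(1+\frac{\mathrm{diam}\,U}\eta\Big).$$

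Hence $\int R\le c\delta\Lambda$. In the same way, $\int\|\dot x_i\|\le c$ and $\int\|\dot u\|\le cr$. Therefore

$$\int|\dot t+\langle x_l,\dot u\rangle|\le c\,\Gamma,\qquad \Gamma:=s+\frac{\delta r}s+\delta\Lambda . \tag{16}$$

*Step 2: fixed $u$.* Let $m_{lj}(u)$ be the measure of the set of values taken by the $j$th coordinate of $x_l$ on the fiber of $Z$ over $u$. By (F1), select a configuration $(x_i(t))_i$ for each $t\in\Omega_u(s,\delta)$. Along this curve, (15) reads $1\le s\sum_i\|\dot x_i\|+R$. On a monotone piece, the variation of a coordinate equals the length of its image. Integration gives

$$|\Omega_u(s,\delta)|\le c\delta\Lambda+cs\sum_{l,j}m_{lj}(u). \tag{17}$$

Since $m_{lj}(u)\le\mathrm{diam}\,\mathbb S$, this proves (13).

*Step 3: an area bound.* Fix $l$, $j$ and all coordinates of $u$ except $u_j$. Let $W\subset\mathbb R^2$ be the image of this slice of $Z$ under $(\alpha,\beta)=(u_j,(x_l)_j)$. Choose a definable right inverse $W\to Z$, and consider one of the cells in (F3). For $a<a'<b'<b$, define the compact region

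$$W'=\Big\{(\alpha,\beta):a'\le\alpha\le b',\ \ \frac{2\beta_-(\alpha)+\beta_+(\alpha)}3\le\beta\le\frac{\beta_-(\alpha)+2\beta_+(\alpha)}3\Big\}.$$

Its boundary lifts to a closed piecewise $C^1$ curve in $Z$. These curves form a definable family, with $a',b'$ as further parameters. Along such a curve, $\oint dt=0$ and $\langle x_l,du\rangle=\beta\,d\alpha$. By (16),

$$\mathrm{area}(W')=\Big|\oint\beta\,d\alpha\Big|=\Big|\oint\big(dt+\langle x_l,du\rangle\big)\Big|\le c\,\Gamma .$$

As $a'\downarrow a$ and $b'\uparrow b$, the left side tends to one third of the area of the cell. Summing over the cells gives $\int_{-r}^rm_{lj}(u)\,du_j=\mathrm{area}(W)\le c\Gamma$. Thus $\mathbb E_um_{lj}(u)\le c\Gamma/r$, and (17) yields

$$\mathbb E_u|\Omega_u(s,\delta)|\le c\Big(\delta\Lambda+\frac{s^2}r+\delta+\frac sr\,\delta\Lambda\Big).$$

This proves (14) for $s\le r$. For $s>r$, (14) follows from (13). ■

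We next connect the epochs with the stalled levels.

**Lemma 9** *Let Assumption 2 hold and let $\delta\ge\delta_0$. The number $n_\delta(u)$ of complete epochs with $f_u(z^0)-f_u(z^K)\in(\delta/2,\delta]$ satisfies*

$$n_\delta(u)\le c\epsilon^{-\vartheta}\big(\Lambda+\sqrt{\epsilon/\delta}\big)\quad\text{for every }u\in Q,\qquad \mathbb E_un_\delta(u)\le c\epsilon^{-\vartheta}\Lambda .$$

**PROOF.** Take $h$, $\zeta$ and the patches from Lemma 7. Set

$$\sigma=c_1\big(\sqrt{\epsilon\delta}+2N\gamma\delta/h\big),\qquad \delta'=32N\gamma c_1\delta .$$

By Lemma 5, an epoch counted by $n_\delta(u)$ is $(\sigma,c_1\delta)$-balanced. By Lemma 6, it contains a $(3\sigma,3\gamma c_1\delta)$-balanced subfamily $(x_i,g_i)$ of at most $N$ pairs, with diameter at most $2N\gamma c_1\delta/\sigma\le h$. Repeat pairs so that there are exactly $N$, and map the points into a patch by Lemma 7.

We check the three conditions (11) for the points $\hat x_i$, with parameters $(4\sigma,\delta')$ and any $t\in[f_u(z^K),f_u(z^0)]$.

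- By (7), $|f_u(x_i)-t|\le\delta$. Hence $|\psi_u(\hat x_i)-t|\le\delta+\zeta\le\delta'$.
- We have $\zeta\le\eta\le\sqrt{\delta/L}\le\sqrt{\delta/\epsilon}$ and $\zeta\le h$, so $\zeta\sigma\le3N\gamma c_1\delta$. Hence $\|\hat x_i-\hat x_j\|\le8N\gamma c_1\delta/\sigma=\delta'/(4\sigma)$.
- Each gradient changes by at most $\zeta\le\delta\le\sigma$, and $\|\hat x_i-\hat x_j\|+\eta\le3(\|x_i-x_j\|+\eta)$. Hence the new family is $(4\sigma,9\gamma c_1\delta)$-balanced, and so it is $(4\sigma,\delta')$-balanced.

Thus the whole interval $[f_u(z^K),f_u(z^0)]$ lies in $\Omega_u(4\sigma,\delta')$ for one of the patches. By (7), the intervals of different epochs have disjoint interiors. Therefore

$$\frac\delta2\,n_\delta(u)\le\sum_{\text{patches}}|\Omega_u(4\sigma,\delta')| .$$

The list of patches does not depend on $u$ and has at most $c\epsilon^{-\vartheta}$ members. Since $\sigma h\le c(\sqrt{\epsilon\delta}+\delta)$, the first claim follows from (13).

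For the second claim there are two cases. If $\sqrt{\epsilon\delta}\le\delta/h$, then $\sigma h\le c\delta$, and we use (13). Otherwise $\sigma^2/r\le c\delta$, and we use (14). In both cases, each term of the sum has expectation at most $c\delta\Lambda$. ■

We can now state the main result. Let $T$ be the total number of iterations over all epochs.

**Theorem 10** *Under Assumption 1, Algorithm 1 returns an $\epsilon$-stationary solution of (1) for every $u\in Q$. Each iteration uses at most $c\log(1/\epsilon)$ evaluations, and*

$$T\le1+8L\Delta\,\epsilon^{-2}. \tag{18}$$

*If Assumption 2 also holds, then*

$$T\le c\,(L/\epsilon)^{3/4}\epsilon^{-\vartheta}\quad\text{for every }u\in Q,\qquad\quad \mathbb E\,T\le c\,(L/\epsilon)^{1/2}\epsilon^{-\vartheta}\log^2(1/\epsilon). \tag{19}$$

*In particular,*

$$\mathbb E\,T\le\begin{cases}c\,\epsilon^{-1/2-\vartheta}\log^2(1/\epsilon)&\text{if }\mathcal B\text{ has the implicit Lipschitz subgradient property},\\[2pt] c\,\epsilon^{-1-\vartheta}\log^2(1/\epsilon)&\text{in general}.\end{cases}$$

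**PROOF.** By (7), every iteration that does not return decreases $f_u$ by at least $\epsilon^2/(8L)$. This proves termination and (18). Lemma 4 bounds the cost of an iteration.

At the returned point, (2) gives $-\lambda^k\in\partial\mathcal B(y^k)$ and $\|\mathcal C(x^k)+y^k\|=\|\lambda^k\|/\rho\le\epsilon/4$. Also,

$$\|P_{x^k}(\nabla\mathcal A(x^k)+\nabla\mathcal C(x^k)^\top\lambda^k)\|\le\|g^k\|+\|u\|\le3\epsilon/4 .$$

So the output is $\epsilon$-stationary.

The decrease in a complete epoch lies in $[\delta_0,\Delta]$. It therefore belongs to $(\delta_j/2,\delta_j]$ for some $\delta_j=2^j\delta_0$ with $0\le j\le J$, where $J\le c\log(1/\epsilon)$. Only the last epoch is incomplete, so

$$T\le K\Big(1+\sum_{j=0}^Jn_{\delta_j}(u)\Big).$$

Taking expectations and using Lemma 9 gives the second bound in (19). For the first bound, use the pointwise estimate of Lemma 9 together with

$$\sum_{j\ge0}\sqrt{\epsilon/\delta_j}\le c\sqrt{\epsilon/\delta_0}\le c(L/\epsilon)^{1/4},\qquad (J+1)\Lambda\le c(L/\epsilon)^{1/4}.$$

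The last assertion follows because $L\le c$ in the first case and $L\le c/\epsilon$ in general. ■

**Corollary 11** *Let $\mathcal A,\mathcal C$ be $C^\infty$, and let $\mathcal B$ be finite, convex and definable. For every $\nu>0$, we have $\mathbb E\,T=O(\epsilon^{-1-\nu})$. If $\mathcal B$ has the implicit Lipschitz subgradient property, then $\mathbb E\,T=O(\epsilon^{-1/2-\nu})$. The same orders hold for the expected number of evaluations.*

**PROOF.** Apply case (S) with $p\ge3$ and $p>3d/\nu$, and absorb the logarithms. The bounds on the higher derivatives enter only the constants of Lemma 7, so the parameters of the algorithm need not change with $p$. ■

## 4 Applications

This section gives theoretical consequences only; we report no numerical experiments. Consider the SPCA model used in [1],

$$\min\ -\tfrac12\mathrm{Tr}(X^\top H^\top HX)+\mu\|Y\|_1\quad\text{s.t.}\quad X=Y,\ X\in\mathrm{St}(n_1,n_2).$$

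By Lemma 1, this model is outside the scope of [1, Theorem 7]. Its data are semialgebraic, with $H$ as a parameter, so case (D) applies. RiRG finds an $\epsilon$-stationary solution in $O(\epsilon^{-1}\log^2(1/\epsilon))$ expected iterations. For a fixed retraction, the constant depends only on $n_1,n_2,\mu$ and a bound on $\|H\|$. It involves no eigenvalue gap or nondegeneracy condition. The deterministic choice $u=0$ needs $O(\epsilon^{-3/2})$ iterations. If the $l_1$-norm is replaced by a fixed Huber function, the two bounds become $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ and $O(\epsilon^{-3/4})$.

A sharper analysis of iRG-ADMM itself could not give a uniform exponent below $1$. Take the unit circle, $\mathcal B=0$, $\mathcal C=0$, $\mathcal A(x)=2\epsilon x_2$ and $x^0=(1,0)$. These instances satisfy both (S) and (D) with constants independent of $\epsilon$. Since $\|\mathbf{grad}\mathcal A(x)\|=2\epsilon|x_1|$, every $\epsilon$-stationary point is at distance at least $1/2$ from $x^0$.

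In [1, Algorithm 1], the step size satisfies $\alpha\le1$, and the tangent step has norm at most $\alpha(1+\alpha)\|\mathbf{grad}\mathcal A\|\le4\epsilon$. By (3), that method needs at least $1/(8\kappa\epsilon)$ iterations on these instances. RiRG needs $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ in expectation.

## 5 Conclusion

We have shown that restarted inertia, combined with a small random linear perturbation, nearly attains the convex-case exponents on problem (1). For $C^\infty$ data and a definable convex term, the exponent $2$ of [1] drops to $1/2+\nu$. It is $1+\nu$ when the implicit Lipschitz subgradient property is removed. The proof converts each slow epoch into a bounded balanced configuration and then bounds the measure of the levels that carry such configurations.

Three questions remain open here. We have not made the dependence on the dimension explicit, and we do not know whether the term $3d/p$ is sharp. We also do not know whether a fixed-penalty method without a line search can attain the same rates.

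## References

[1] Wang, X., Shao, H., Xi, H., Liu, P. An inertial Riemannian gradient ADMM for nonsmooth manifold optimization. Preprint.

[2] Li, J., Ma, S., Srivastava, T. (2022). A Riemannian ADMM. arXiv:2211.02163.

[3] Beck, A., Rosset, I. (2023). A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds. *SIAM Journal on Optimization*, 33.

[4] Deng, K., Jin, J., Hu, J., Wang, H. (2025). Adaptive Riemannian ADMM for nonsmooth optimization: optimal complexity without smoothing. *Advances in Neural Information Processing Systems*.

[5] Xu, M., Jiang, B., Liu, Y.-F., So, A.M.-C. (2024). On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems. arXiv:2410.00482.

[6] Chen, B., Deng, K., Wang, H. (2026). A single-loop projected method for nonconvex–concave minimax optimization on compact manifolds. arXiv:2612.16635.

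[7] Lin, T., Jin, C., Jordan, M.I. (2020). Near-optimal algorithms for minimax optimization. *Conference on Learning Theory*.

[8] Si, W., Deng, Z., Huang, W. (2026). A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.

[9] Lin, H., Yang, J., Chen, S., Ma, S. (2026). Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

[10] Criscitiello, C., Boumal, N. (2023). An accelerated first-order method for non-convex optimization on manifolds. *Foundations of Computational Mathematics*, 23.

[11] Josz, C. (2023). Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

[12] Josz, C., Lai, L., Li, X. (2023). Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331.

[13] Nesterov, Y. (2012). How to make the gradients small. *Optima*, 88.

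[14] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2021). Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 185.

[15] Bauschke, H.H., Combettes, P.L. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.

[16] Zeng, J., Yin, W., Zhou, D.-X. (2022). Moreau envelope augmented Lagrangian method for nonconvex optimization with linear constraints. *Journal of Scientific Computing*, 91, 61.

[17] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

[18] Fefferman, C., Shvartsman, P. (2018). Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28. arXiv:1801.00325.

[19] Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[20] Wolfe, P. (1969). Convergence conditions for ascent methods. *SIAM Review*, 11.

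[21] Hinder, O., Sidford, A., Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. *Conference on Learning Theory*.

[22] Sato, H., Iwai, T. (2015). A new, globally convergent Riemannian conjugate gradient method. *Optimization*, 64.

[23] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26.

[24] Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264.

[25] Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48.
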